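# The Order of the Series Sets the Minimax Rate in the Locally Stationary Wavelet Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The locally stationary wavelet factor model imposes Lipschitz continuity on the entries of a lower triangular transfer matrix, and not on the loadings. We determine the statistical price of this choice. We work at a fixed scale of a Daubechies wavelet, with pervasive factors and independent amplitudes whose fourth moments are suitably bounded.

For $N$ series in arbitrary order, observed at $T$ dates, the minimax rate for the wavelet spectrum in normalized Frobenius norm is $\min\{1,(\sqrt N/T)^{1/3}\}$. Uniform consistency is therefore possible if and only if $N=o(T^2)$. If the first $n$ series carry factor strength at least of order $n^\alpha$ for all $n$ beyond a fixed index, the rate becomes $\min\{(N^{(1-\alpha)/2}/T)^{1/3},\,T^{-2\alpha/(1+5\alpha)}\}$ for $\alpha<1$, and $(\log\min(N,T)/T)^{1/3}$ for $\alpha=1$. We also give rates for the loading space and the leading loading vector, which are sharp when $N$ is not too small.

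## 1 Introduction

Large panels of time series are rarely stationary, and factor models with slowly changing loadings are a standard way of summarizing them. Motta, Hafner and von Sachs (2011), Su and Wang (2017) and Wu and Zhou (2021) assume that each loading, or each autocovariance, is a smooth function of time. Their smoothing bias does not worsen as series are added.

Lafontaine (2022) builds a factor model on the wavelet processes of Nason, von Sachs and Kroisandt (2000), in the multivariate form of Park, Eckley and Ombao (2014). For $N=O(T^\nu)$ with $\nu<1$, he states the rate $T^{-(1-\nu)/3}$ for the spectrum and the loadings. He also suggests that further restrictions should allow faster rates and wider $(N,T)$-paths. A comparison with the works above would lead one to expect $T^{-1/3}$, whatever $N$ is.

This expectation is wrong. The object assumed smooth in this model is a Cholesky factor of the spectrum. The loadings themselves are unrestricted, as Lafontaine remarks in his Section 4.2. A common factor can be spread over a number of Cholesky columns proportional to $N$. Its loadings can then move at speed $\sqrt N$ while every Cholesky entry moves at speed one.

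We compute the resulting minimax rates at a fixed scale, for independent amplitudes with a fourth moment bound. For the spectrum, the rate $T^{-(1-\nu)/3}$ improves to $T^{-(1-\nu/2)/3}$ and the range $\nu<1$ extends to $\nu<2$. Neither can be improved further, even for Gaussian processes. We then find the exact rate as a function of how early the factors appear in the list of series. In none of the classes that we consider is $T^{-1/3}$ attainable for the spectrum when $N\to\infty$.

The closest observation that we know of is due to Bodelet, La Vecchia, Lederer and Chén (2026). In a regression with $p$ Lipschitz coefficients, they show that the stationary approximation can deteriorate by a factor $\sqrt p$. The effect of ordering on Cholesky-based forecasts is documented by Arias, Rubio-Ramírez and Shin (2023). We know of no earlier minimax bound that quantifies this effect for an entrywise smooth Cholesky factor. Our tools include the rank-one update formula of Gill, Golub, Murray and Saunders (1974), the interpolating wavelets of Deslauriers and Dubuc (1989) and Donoho (1992), and the methods of Le Cam and Assouad (Tsybakov, 2009).

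Section 2 recalls the wavelet process and section 3 defines the classes of factor models. Section 4 gives the estimators and section 5 the results. Section 6 explains the mechanism on an example, and section 7 concludes. Proofs are in the appendices.

**Notations.** We write $A'$ for the transpose, $A^{(u,v)}$ for an entry, $\|A\|$ for the Frobenius or Euclidean norm, $\|A\|_{op}$ for the operator norm and $\mu_i(A)$ for the $i$-th largest eigenvalue. The first $n$ rows of $A$ form $A_{[n]}$. The positive constants $c,C$ may change from line to line and never depend on $N$, $T$ or the index $d$ introduced below.

## 2 Multivariate Locally Stationary Wavelet Process

Let $\phi,\psi$ be a Daubechies scaling function and wavelet, Haar included. For $l\le-1$, define the discrete wavelet $\psi_l$ by $2^{l/2}\psi(2^lx)=\sum_t\psi_l(t)\phi(x-t)$. With $T=2^J$, we observe the $N$-vectors

$$X_t=\sum_{l=-J}^{-1}\sum_{k\in\mathbb Z}Z_{l,k}\,\psi_l(t-k),\qquad Z_{l,k}=W_l(k/T)\,\xi_{l,k},\qquad t=0,\dots,T-1. \tag{2.1}$$

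The increments $\xi_{l,k}$ are orthonormal, and $W_l$ is extended by constants outside $[0,1]$. The sum over $k$ includes every wavelet that meets the sample. The Cross-Evolutionary Wavelet Spectrum (CEWS) is $S_l=W_lW_l'$.

We use three standard facts (Daubechies, 1992, chapters 6 and 7; Nason et al., 2000).

1. The sequence $\psi_l$ has unit norm and is supported in $|t|\le C2^{|l|}$. Its autocorrelation is $\Psi_l(\tau):=\sum_t\psi_l(t)\psi_l(t+\tau)=\Psi(2^l\tau)$, where $\Psi(x)=\int\psi(y)\psi(y+x)\,dy$.
2. The function $\Psi$ is Lipschitz. For Haar it is piecewise linear. Otherwise this follows from $|\hat\psi(\omega)|\le C(1+|\omega|)^{-1-\epsilon}$ for some $\epsilon>0$.
3. For fixed $j$, we have $|\hat\psi_j|\le C|\hat\psi_{-1}|$. Indeed $\hat\psi_{-1}$ vanishes only at frequency zero, where $\hat\psi_j$ vanishes to at least the same order.

## 3 Wavelet Factor Model

Fix a scale $j$ and write $W=W_j$, $S=S_j$. At this scale there are $K$ factors:

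$$Z_{j,k}=\Lambda(k/T)F_k+\varepsilon_k,\qquad S(z)=\Lambda(z)\Lambda(z)'+\Sigma(z). \tag{3.1}$$

Here $\operatorname{Var}F_k=I_K$, $\operatorname{Var}\varepsilon_k=\Sigma(k/T)$, and $F_k$ is uncorrelated with $\varepsilon_k$. Other scales may carry factors of their own.

### 3.1 Assumptions

The conditions involving $z$ hold for every $z\in[0,1]$.

**Assumptions A - Amplitudes**

- **A1.** The $Z_{l,k}$ are centered and independent over $(l,k)$. For each $u$, the numbers $q_l^{(u)}=\sup_k\big(\mathrm E[(Z_{l,k}^{(u)})^4]\big)^{1/2}$ satisfy $\sum_lq_l^{(u)}\le C_0$.
- **A2.** $W(z)$ is lower triangular, and each of its entries is $L$-Lipschitz.

**Assumptions L - Factor Loadings**

- **L1.** $\mu_K(\Lambda(z)'\Lambda(z))\ge c_0N$.
- **L2.** Each row of $\Lambda(z)$ has squared norm at most $C_0$.

**Assumption E - Idiosyncratic errors.** $\Sigma(z)$ is positive definite, with absolute row sums at most $C_0$.

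**Assumption O - Ordering.** For an integer $d$ with $K\le d\le N$ and some $\alpha\in[0,1]$,

$$\mu_K\big(\Lambda_{[n]}(z)'\Lambda_{[n]}(z)\big)\ge c_0(n/d)^\alpha\qquad\text{for all } d\le n\le N.$$

Let $\mathcal P(d,\alpha)$ be the class of models satisfying these assumptions.

Assumptions A2, L and E are versions of Lafontaine's conditions that are uniform in $N$ and over the series. Assumption A1 is stronger than his conditions on serial dependence, which require covariances to vanish but specify no speed. It also takes the place of his conditions 3(a) and 3(c), which we read as summability over scales and absence of cross-scale correlation.

Assumption O is new. It says that the factors are visible within the first $d$ series and that their strength then grows at a given pace. When $d=N$ it follows from L1, so $\mathcal P(N,\alpha)$ imposes nothing on the order. When $d$ is fixed and $\alpha=1$, every long enough initial segment of the panel has strong factors.

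## 4 Estimation

### 4.1 Cross-Evolutionary Wavelet Spectrum

Lemma 1 constructs a finitely supported sequence $\kappa$ such that

$$\sum_\tau\kappa(\tau)=0,\qquad\sum_\tau\kappa(\tau)\Psi_l(\tau)=1\{l=j\}\quad\text{for all } l\le-1. \tag{4.1}$$

For Haar and $j=-1$, its values at lags $0,1,2$ are $\frac12,-1,\frac12$. Let $\mathcal I$ be a set of $M$ consecutive dates containing $T/2$, and put

$$Y_t=\sum_\tau\kappa(\tau)X_{t+\tau},\qquad\widehat S=\frac1{2M}\sum_{t\in\mathcal I}(X_tY_t'+Y_tX_t'). \tag{4.2}$$

This estimator plays the role of the smoothed and corrected periodogram, but it uses finitely many lags. We will always have $M\le T^{2/3}+1$, so the dates involved lie in the sample when $T$ is large.

### 4.2 Wavelet Factor Model

Let $P(z)$ be the orthogonal projector on the column space of $\Lambda(z)$. Let $P_1(z)$ be the projector on the leading eigenvector of $\Lambda(z)\Lambda(z)'$. We estimate them at $z=1/2$ by the projectors on the $K$ leading eigenvectors of $\widehat S$ and on its leading eigenvector.

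## 5 Asymptotic theory

Fix the wavelet, $j$, $K$, $\alpha$ and $L>0$. Take $c_0$ small enough and $C_0$ large enough, depending only on $K$. All the results hold for $N$ and $T$ larger than a constant, uniformly in $d$. Infima are over all estimators. Define

$$\gamma=\min\Big\{1,\frac{\sqrt d}T\Big\},\qquad D=\min\Big\{\frac Nd,\ \gamma^{-2/(1+5\alpha)}\Big\},\qquad B=\begin{cases}D^{(1-\alpha)/2},&\alpha<1,\\1+\log D,&\alpha=1,\end{cases}$$

and set $\rho=(\gamma B)^{1/3}$.

**Theorem 1.** *We have*

$$\inf_{\tilde S}\ \sup_{\mathcal P(d,\alpha)}\ \mathrm E\,N^{-1}\big\|\tilde S-S(1/2)\big\|\asymp\rho .$$

*The estimator (4.2) with $M=\lceil\rho^{-2}\rceil$ attains this rate. If $j\le-2$, the lower bound holds over the Gaussian members of the class.*

*Proof.* See Appendix C. □

The main cases are the following.

| Ordering | Order of $\rho$ |
|---|---|
| Arbitrary ($d=N$) | $\min\{1,(\sqrt N/T)^{1/3}\}$ |
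| $d$ fixed, $0\le\alpha<1$ | $\min\{(N^{(1-\alpha)/2}/T)^{1/3},\ T^{-2\alpha/(1+5\alpha)}\}$ |
| $d$ fixed, $\alpha=1$ | $(\log\min(N,T)/T)^{1/3}$ |

For an arbitrary order, the minimax risk tends to zero if and only if $N=o(T^2)$. With $d$ fixed, any $\alpha>0$ removes this restriction, but a loss relative to $T^{-1/3}$ remains.

**Theorem 2.** *(i) We have*

$$c\,\gamma^{1/3}\le\inf_{\tilde P}\ \sup_{\mathcal P(d,\alpha)}\ \mathrm E\big\|\tilde P-P(1/2)\big\|\le C\big(\gamma^{1/3}+N^{-1/2}\big),$$

*so the rate is $\gamma^{1/3}$ when $N^3d\ge T^2$. At every scale, the lower bound holds over Gaussian models with $\Sigma=I_N$ and no factor at other scales. Over these models it also holds for the loss of Theorem 1.*

*(ii) If $d=N$, the minimax risk in (i) is of order $\min\{1,(\sqrt N/T)^{1/3}\}+N^{-1}$.*

*Proof.* See Appendix C. □

The threshold $N=o(T^2)$ is thus present in a Gaussian one-factor model with known error covariance. The term $N^{-1}$ is the familiar cost of separating common from idiosyncratic variance. It shows that the rate $T^{-(1-\nu)/3}$ for the loadings cannot hold uniformly when $N\asymp T^\nu$ with $\nu<1/4$.

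For large $N$, the rate for the loading space depends on $d$ but not on $\alpha$. Individual loading vectors behave differently.

**Assumption S.** $\mu_1(\Lambda(z)'\Lambda(z))-\mu_2(\Lambda(z)'\Lambda(z))\ge c_0N$ for all $z$.

**Theorem 3.** *Let $K\ge2$ and $N^3\ge T$. Over the members of $\mathcal P(d,\alpha)$ that satisfy assumption S,*

$$\inf_{\tilde P_1}\ \sup\ \mathrm E\big\|\tilde P_1-P_1(1/2)\big\|\asymp\rho .$$

*If $j\le-2$, the lower bound holds over the Gaussian members.*

*Proof.* See Appendix C. □

For example, take $K=2$, $d$ fixed, $\alpha=1/5$ and $N=T$. The loading space is estimable at rate $T^{-1/3}$, and the leading loading vector only at rate $T^{-1/5}$.

**Remark.** Each lower bound is proved to hold with probability bounded away from zero, so it also limits uniform $O_p$ statements. Uniformity matters here. Consider a single infinite panel satisfying A, L2 and E, for which $\Lambda'\Lambda/N$ converges uniformly in $z$ to a uniformly positive definite limit. It satisfies O with $\alpha=1$ and some fixed $d$. The upper bound $(\log T/T)^{1/3}$ then holds with no link between $N$ and $T$, but its constant depends on the panel.

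## 6 Example

This section explains the rates informally. Take one factor and $S=I+\lambda\lambda'$. Below the diagonal, the Cholesky factor has entries $W^{(u,w)}=\lambda_ub_w$. Here $b_w^2$ is the amount by which series $w$ reduces the prediction variance of the factor, so $\sum_wb_w^2<1$.

If the first series has a unit loading, then $b_1$ is of order one, and A2 makes $\lambda_u$ Lipschitz. If the initial loadings are small and increase gradually, every $b_w$ can be $O(N^{-1/2})$. The later loadings may then move at speed $\sqrt N$.

The strength of the factor can move faster than its direction, because changes in different columns add up. Its speed is governed by $\sum_wb_w$. When all loadings equal one, $b_w=1/\sqrt{w(w+1)}$, and the harmonic series produces the logarithm in Theorem 1.

A permutation of the series only relabels the entries of the spectrum, but it does not preserve A2. If A2 held for every order, each $S^{(u,v)}$ would be Lipschitz, as one sees by listing $u$ and $v$ first. Lemma 2 would then give the rate $T^{-1/3}$.

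## 7 Conclusion

Entrywise smoothness of a triangular transfer matrix is an assumption about the order of the series. Under our assumptions, it supports uniformly consistent estimation of the spectrum in an arbitrary order exactly when $N=o(T^2)$. An informative order lifts this restriction, and Theorem 1 measures what it gains.

Some questions remain. At the finest scale, our Gaussian lower bound is only $\gamma^{1/3}$. The full bound $\rho$ there uses rare shocks, for which factors and errors are uncorrelated but dependent. The bounds of Theorem 2 need not match when $d<N$ and $N^3d<T^2$. Finally, our constants depend on the scale, our windows use $(d,\alpha)$, and we have not treated the recovery of the factors.

## References

Arias, J. E., Rubio-Ramírez, J. F., & Shin, M. (2023). Macroeconomic forecasting and variable ordering in multivariate stochastic volatility models. *Journal of Econometrics*, 235.

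Bodelet, J., La Vecchia, D., Lederer, J., & Chén, O. Y. (2026). Local inference for high-dimensional time series. arXiv:2611.09676.

Daubechies, I. (1992). *Ten lectures on wavelets*. SIAM.

Deslauriers, G., & Dubuc, S. (1989). Symmetric iterative interpolation processes. *Constructive Approximation*, 5.

Donoho, D. L. (1992). *Interpolating wavelet transforms*. Technical report, Stanford University.

Gill, P. E., Golub, G. H., Murray, W., & Saunders, M. A. (1974). Methods for modifying matrix factorizations. *Mathematics of Computation*, 28.

Lafontaine, G. (2022). *Locally stationary wavelet factor model*. Master's thesis, Université catholique de Louvain.

Motta, G., Hafner, C. M., & von Sachs, R. (2011). Locally stationary factor models: Identification and nonparametric estimation. *Econometric Theory*, 27.

Nason, G. P., von Sachs, R., & Kroisandt, G. (2000). Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum. *Journal of the Royal Statistical Society B*, 62.

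Park, T., Eckley, I. A., & Ombao, H. C. (2014). Estimating time-evolving partial coherence between signals via multivariate locally stationary wavelet processes. *IEEE Transactions on Signal Processing*, 62.

Su, L., & Wang, X. (2017). On time-varying factor models: Estimation and testing. *Journal of Econometrics*, 198.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Wu, W., & Zhou, Z. (2021). Adaptive estimation for non-stationary factor models and a test for static factor loadings. arXiv:2012.14708.

Yu, Y., Wang, T., & Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102.

## Appendix A Derivation of estimators

**Lemma 1.** *There is a finitely supported $\kappa$ satisfying (4.1).*

*Proof.* Let $\Phi$ be the autocorrelation function of $\phi$. Orthonormality and the two-scale relations give $\Phi(n)=1\{n=0\}$ for integers $n$, and

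$$\Phi(x)=\sum_n\Phi(n/2)\Phi(2x-n),\qquad\Psi(x)=2\Phi(2x)-\Phi(x),\qquad\sum_n\Phi(n+\tfrac12)=1.$$

Choose $x_0\in\mathbb Z+\frac12$ with $\Phi(x_0)\ne0$. For $i\ge1$ and a sequence $f$, set

$$E_if=\Phi(x_0)^{-1}\Big[\sum_n\Phi(x_0-n)f(2^in)-f(2^ix_0)\Big].$$

This functional has finite support and annihilates constants.

Take $f=\Phi(2^{-r}\cdot)$ with $r\ge0$. If $r\ge i$, then $f(2^i\cdot)$ is a combination of integer translates of $\Phi$. It equals its own interpolant, so $E_if=0$. If $r<i$, then $f(2^in)=1\{n=0\}$ and $f(2^ix_0)=0$, so $E_if=1$.

Hence $E_i\Psi_{-r}=2\cdot1\{r\le i\}-1\{r<i\}$ for $r\ge1$. This system is triangular with diagonal 2. A linear combination of $E_1,\dots,E_{|j|}$ therefore satisfies (4.1). □

**Lemma 2.** *Let $\bar S=M^{-1}\sum_{k\in\mathcal I}S(k/T)$. Under A1, $\mathrm E\|\widehat S-\bar S\|^2\le CN^2/M$.*

*Proof.* Put $\tilde\psi_l(s)=\sum_\tau\kappa(\tau)\psi_l(s+\tau)$. Since $\kappa$ sums to zero and $\Psi$ is Lipschitz,

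$$\|\tilde\psi_l\|\le\sum_\tau|\kappa(\tau)|\,\{2\Psi(0)-2\Psi(2^l\tau)\}^{1/2}\le C2^{-|l|/2}.$$

The size of the support then gives $\|\tilde\psi_l\|_1\le C$. It suffices to bound the bias and the variance of $\Xi=M^{-1}\sum_{t\in\mathcal I}X_t^{(u)}Y_t^{(v)}$.

With $\chi_l=\psi_l\tilde\psi_l$,

$$\mathrm E\,\Xi=M^{-1}\sum_{l,k}S_l^{(u,v)}(k/T)\sum_s\chi_l(s)1_{\mathcal I}(k+s).$$

By (4.1), replacing $1_{\mathcal I}(k+s)$ with $1_{\mathcal I}(k)$ gives $\bar S^{(u,v)}$. We have $|S_l^{(u,v)}(k/T)|\le C_0$, $\|\chi_l\|_1\le C2^{-|l|/2}$ and $\sum_k|1_{\mathcal I}(k+s)-1_{\mathcal I}(k)|\le2\min(M,|s|)$. The bias is therefore at most

$$C\sum_l2^{-|l|/2}\min(1,2^{|l|}/M)\le CM^{-1/2}.$$

Next write $\Xi=\sum w_{lk,l'k'}Z_{l,k}^{(u)}Z_{l',k'}^{(v)}$, where $w_{lk,l'k'}=M^{-1}\sum_{t\in\mathcal I}\psi_l(t-k)\tilde\psi_{l'}(t-k')$. Young's inequality gives $\sum_{k,k'}w_{lk,l'k'}^2\le\|\tilde\psi_{l'}\|_1^2/M$. Terms attached to different unordered pairs of indices are uncorrelated. Hence

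$$\operatorname{Var}\Xi\le2\sum w_{lk,l'k'}^2\,q_l^{(u)}q_{l'}^{(v)}\le C/M.\qquad\square$$

## Appendix B Technical Lemmas

The first two lemmas concern a model in $\mathcal P(d,\alpha)$ and two times at distance $h$. Tildes mark the objects at the second time.

By assumption O, for $d\le n\le N$ and any vector $x$, there is a vector $y$ supported on the first $n$ coordinates such that

$$\Lambda'y=\Lambda'x,\qquad\|y\|^2\le c_0^{-1}(d/n)^\alpha\|\Lambda'x\|^2. \tag{B.1}$$

Its first $n$ coordinates are $\Lambda_{[n]}(\Lambda_{[n]}'\Lambda_{[n]})^{-1}\Lambda'x$. Note also that $\|\Sigma\|_{op}\le C_0$ and $\|\Lambda\|_{op}^2\le C_0N$.

**Lemma 3.** *For every integer $R\ge0$,*

$$N^{-1}\|S-\tilde S\|\le C\Big(h\sqrt d\sum_{r=0}^R2^{r(1-\alpha)/2}+2^{-R\alpha}1\{2^Rd<N\}\Big).$$

*Proof.* Let $W_{>n}$ consist of the columns of $W$ beyond the $n$-th. Take a unit vector $x$, and $y$ as in (B.1). Triangularity gives $W_{>n}'y=0$, so

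$$\|W_{>n}'x\|^2\le(x-y)'S(x-y)=(x-y)'\Sigma(x-y)\le CN(d/n)^\alpha. \tag{B.2}$$

Split the columns into the blocks $[1,d]$ and $(2^{r-1}d,2^rd]$, $r\ge1$. Block $r$ of $W$ has operator norm at most $C\sqrt{N2^{-r\alpha}}$. By A2, it changes by at most $Lh\sqrt{N2^rd}$ in Frobenius norm. Its contribution to $\|S-\tilde S\|_{op}$ is thus at most $CNh\sqrt d\,2^{r(1-\alpha)/2}$.

Sum these contributions for $r\le R$, and apply (B.2) at both times to any remaining columns. This proves the bound in operator norm.

Let $\Pi$ project on the span of the columns of $\Lambda$ and $\tilde\Lambda$, and let $\Pi^\perp=I-\Pi$. Since $\Pi$ has rank at most $2K$,

$$\|S-\tilde S\|\le2\sqrt{2K}\,\|S-\tilde S\|_{op}+\|\Pi^\perp(S-\tilde S)\Pi^\perp\|.$$

Both $\Pi^\perp W$ and $\Pi^\perp\tilde W$ have operator norm at most $\sqrt{C_0}$. The last term is therefore at most $2\sqrt{C_0}\,\|W-\tilde W\|\le CNh$. □

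**Lemma 4.** *For large $N$, $\|P-\tilde P\|_{op}\le C(h\sqrt d+N^{-1/2})$.*

*Proof.* Let $V$ consist of the first $d$ columns of $W$. Let $x$ be a unit vector in the range of $P$, and put $f=\Lambda'x$, so that $\|f\|^2\ge c_0N$. Take $y$ from (B.1) with $n=d$. For large $N$,

$$(V'x)'(V'y)=x'Sy\ge\|f\|^2-C\|f\|\ge\tfrac12\|f\|^2,\qquad\|V'y\|^2=y'Sy\le C\|f\|^2.$$

Hence $\|V'x\|\ge c\sqrt N$. So $PV$ has the same range as $P$, and its $K$ nonzero singular values are at least $c\sqrt N$.

Both $(I-P)V$ and $(I-\tilde P)\tilde V$ have operator norm at most $\sqrt{C_0}$. Writing $PV=\tilde V+(V-\tilde V)-(I-P)V$ gives

$$\|(I-\tilde P)PV\|_{op}\le2\sqrt{C_0}+Lh\sqrt{Nd}.$$

Divide by $c\sqrt N$, and use $\|P-\tilde P\|_{op}=\|(I-\tilde P)P\|_{op}$ for projectors of equal rank. □

The remaining lemmas serve the lower bounds. Inequalities between vectors or matrices are entrywise, except for the semidefinite order $\preceq$.

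**Lemma 5.** *Let $W_0\ge0$ be lower triangular with positive diagonal. Let $p\ge0$ and $m=W_0p$. For $\delta\ge0$, the Cholesky factor $W_\delta$ of $W_0W_0'+\delta mm'$ satisfies $0\le\partial_\delta W_\delta\le mp'$.*

*Proof.* Put $t_w=1+\delta\sum_{i\le w}p_i^2$. The Cholesky factor $U$ of $I+\delta pp'$ is

$$U^{(w,w)}=\sqrt{t_w/t_{w-1}},\qquad U^{(u,w)}=\frac{\delta p_up_w}{\sqrt{t_wt_{w-1}}}\quad(u>w). \tag{B.3}$$

This formula (Gill et al., 1974) is checked by telescoping $\delta p_w^2/(t_wt_{w-1})=1/t_{w-1}-1/t_w$. Differentiating,

$$\partial_\delta U^{(w,w)}=\frac{p_w^2}{2t_{w-1}^2U^{(w,w)}},\qquad\partial_\delta U^{(u,w)}=\frac{p_up_w}{2\sqrt{t_wt_{w-1}}}\Big(\frac1{t_w}+\frac1{t_{w-1}}\Big).$$

Thus $0\le\partial_\delta U\le pp'$. Since $W_\delta=W_0U$ and $W_0\ge0$, the claim follows. □

For $a\ge\theta>0$ and $G\ge1$, define loadings recursively by $s_0=1$, $s_w=s_{w-1}+\lambda_w^2$ and

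$$\lambda_w=\begin{cases}\min\{1,a\},&s_{w-1}<G,\\\min\{1,\theta s_{w-1}/G\},&s_{w-1}\ge G.\end{cases} \tag{B.4}$$

We call these two cases the first and second phases. Put $b_w=\lambda_w/\sqrt{s_ws_{w-1}}$. By (B.3), the Cholesky factor $W_0$ of $I+\lambda\lambda'$ has diagonal entries $\sqrt{s_w/s_{w-1}}$ and entries $\lambda_ub_w$ below the diagonal.

**Lemma 6.**

*(a) At most $3G/\theta^2$ of the $\lambda_w$ differ from one.*

*(b) In the first phase $b_w\le a/s_{w-1}$, and in the second $b_w\le\theta/G$.*

*(c) For $y\ge1$, the vector $m^{[y]}_w=\lambda_w1\{s_{w-1}\ge y\}$ equals $W_0p^{[y]}$, where $0\le p^{[y]}_w\le2y\,b_w1\{s_{w-1}\ge y\}$.*

*Proof.* (a) If $a<1$, the first phase has at most $G/a^2\le G/\theta^2$ steps. If $a\ge1$, its loadings equal one. In the second phase, each step with $\lambda_w<1$ lowers $1/s_w$ by $b_w^2\ge\theta^2/(2G^2)$. The total decrease is at most $1/G$, so there are at most $2G/\theta^2$ such steps.

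(b) Use $b_w\le\lambda_w/s_{w-1}$.

(c) Let $n$ be the first index with $s_n\ge y$, so that $s_n\le2y$. Set $p^{[y]}_w=s_nb_w1\{w>n\}$. Coordinate $u$ of $W_0p^{[y]}$ vanishes for $u\le n$. For $u>n$ it equals

$$s_n\lambda_u\Big(\sum_{n<w<u}b_w^2+\frac1{s_{u-1}}\Big)=\lambda_u.\qquad\square$$

## Appendix C Main Theorems

We use the Davis–Kahan bound in the following form (Yu, Wang & Samworth, 2015). For symmetric $\Omega$ and $\hat\Omega$, the projectors on their $r$ leading eigenvectors differ in Frobenius norm by at most

$$2\sqrt{2r}\,\|\hat\Omega-\Omega\|_{op}\big/\big(\mu_r(\Omega)-\mu_{r+1}(\Omega)\big).$$

We also use two standard testing bounds (Tsybakov, 2009, chapter 2).

- **Le Cam.** If two laws have Kullback–Leibler (KL) divergence at most $1/2$, then under one of them any estimator misses by half the distance between the targets, with probability at least $1/4$.
- **Assouad.** If laws indexed by $\{\pm1\}^{n}$ have KL divergence at most $1/2$ between neighbors, then any estimator of the index has expected Hamming error at least $n/4$ under one of them.

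All the lower bounds use the following design. Split the series into $K$ independent groups according to their index modulo $K$, with series 1 in group 1. At scale $j$, each of the groups $2,\dots,K$ has its own standard Gaussian factor, unit loadings and independent standard Gaussian errors. Unless stated otherwise, $Z_{l,k}\sim N(0,2^lI_N)$ at scales $l\ne j$.

The Cholesky factor of $S$ interleaves those of the groups, and $\Lambda_{[n]}'\Lambda_{[n]}$ is diagonal. Among the first $n\ge K$ series, group 1 has at least $n/K$ members and every group has at least $n/(2K)$. Only group 1 therefore needs checking, and we index its members by $w=1,2,\dots$

For $r\in[T^{-1/3},1]$ and a small constant $c_1\le1/8$, define

$$\Delta_r(z)=c_1r\,\big(1-Tr^2|z-\tfrac12|\big)_+ .$$

This function has height $c_1r$ and Lipschitz constant $c_1Tr^3$, and $\sum_k\Delta_r(k/T)^2\le3c_1^2$. Throughout, $a=\sqrt{12K/d}$.

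### C.1 Proof of Theorem 1

Set $x=D$ if $\alpha<1$, and $x=\sqrt D$ if $\alpha=1$. Then

$$T^{-1/3}\le\gamma^{1/3}\le\rho\le x^{-\alpha}\le1. \tag{C.1}$$

For $\alpha<1$, the third inequality is $\gamma D^{(1+5\alpha)/2}\le1$. For $\alpha=1$, it follows from $\gamma\le D^{-3}$ and $1+\log D\le D$.

*Upper bound.* If $\gamma=1$, then $\rho=1$, and Lemma 2 suffices because the entries of $S$ are bounded.

Otherwise, apply Lemma 3 with $h\le M/T$ and $R=\lceil\log_2D\rceil$. The sum over $r$ is at most $CB$. The indicator is nonzero only if $D=\gamma^{-2/(1+5\alpha)}$, and in that case $2^{-R\alpha}\le D^{-\alpha}\le\rho$. Together with Lemma 2, this bounds the risk by

$$C\big(M^{-1/2}+M\gamma B+\rho\big)\le C\rho .$$

*Lower bound, step 1: the loadings.* Use (B.4) for group 1, with $G=2x^\alpha$ and $\theta=ax^{-(1-\alpha)/2}$. By Lemma 6(a), at most $dx/(2K)$ loadings differ from one, and $dx\le N$.

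For $d\le n\le N$, let $n'=\lceil n/K\rceil$. The sum of the first $n'$ squared loadings is $s_{n'}-1$. There are three cases.

- If $n\ge dx$, this sum is at least $n/(2K)$.
- If $n<dx$ and $s_{n'}\ge G$, it is at least $G-1\ge x^\alpha\ge(n/d)^\alpha$.
- If $s_{n'}<G$, it equals $n'\min(1,a^2)\ge n/d$.

So L1 and O hold with the constant $1/(2K)$.

*Step 2: the direction of the perturbation.* If $\alpha<1$, take $m=m^{[G]}$ and $p=p^{[G]}$. Lemma 6 gives $p_w\le2\theta=2a/B$.

If $\alpha=1$, then $\theta=a$. Let $m$ and $p$ be the averages of $m^{[y]}$ and $p^{[y]}$ over $y=1,2,4,\dots,2^{R_1}$, where $R_1=\lfloor\log_2G\rfloor$. We have $b_w\le a/\min(s_{w-1},G)$, and the values $2y$ that contribute to $p_w$ sum to at most $4\min(s_{w-1},G)$. Hence $p_w\le4a/(R_1+1)\le8a/B$.

In both cases,

$$m=W_0p,\qquad0\le m\le\lambda\le1,\qquad0\le p\le8a/B.$$

The vector $\eta=\lambda-m$ is supported on the first phase. There $\lambda$ is constant and its squares sum to at most $G$. Therefore

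$$\|\eta\|^2\le\|\eta\|_\infty\|\eta\|_1\le G,\qquad\|m\|^2\ge\frac N{2K}-G\ge\frac N{4K}.$$

The last inequality holds for large $N$, since $G\le2N^\alpha$ if $\alpha<1$ and $G\le2\sqrt N$ if $\alpha=1$.

*Step 3: two models.* Let the amplitudes of group 1 at scale $j$ be

$$\lambda f_k+mH_k+e_k .$$

All the variables are independent, $f_k$ and $e_k$ are standard Gaussian, and $H_k$ is symmetric with variance $\delta(k/T)$. The two hypotheses are

$$\delta_0\equiv\frac1{4G},\qquad\delta_1=\delta_0+\Delta_\rho .$$

By (C.1), $\delta\le1/(2G)$ under both.

The spectrum of group 1 is $I+\lambda\lambda'+\delta mm'$. The function $\delta_1$ has slope at most $c_1T\rho^3\le c_1\sqrt d\,B$. By Lemma 5, the entries of $W$ have Lipschitz constant at most $8c_1\sqrt{12K}$. Thus A2 holds for small $c_1$.

The amplitudes have the form (3.1), with loading vector, factor and error

$$\lambda_\delta=\frac{\lambda+\delta m}{\sqrt{1+\delta}},\qquad F_k=\frac{f_k+H_k}{\sqrt{1+\delta}},\qquad\varepsilon_k=e_k+\eta\,\frac{\delta f_k-H_k}{1+\delta}.$$

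The factor has unit variance and is uncorrelated with the error. The error covariance is $I+\frac\delta{1+\delta}\eta\eta'$, with absolute row sums at most $1+\delta G\le3/2$. Moreover $\lambda/\sqrt2\le\lambda_\delta\le\sqrt2\,\lambda$. Assumptions L, E and O therefore hold.

At $z=1/2$, the two spectra differ by $c_1\rho\|m\|^2\ge c_1\rho N/(4K)$ in Frobenius norm. It remains to choose the law of $H_k$ so that A1 holds and the KL divergence is at most $1/2$.

*Step 4: any scale.* Let $H_k$ take each of the values $\pm\sqrt G$ with probability $\delta(k/T)/(2G)$, and be zero otherwise. Then $\mathrm EH_k^4=G\delta\le1/2$, so A1 holds.

Put $q=\delta_0/G=1/(4G^2)\le1/16$. The KL divergence between the two laws of $H_k$ is at most their $\chi^2$ divergence, which is

$$\frac{(\Delta_\rho(k/T)/G)^2}{q(1-q)}\le5\Delta_\rho(k/T)^2 .$$

The observations are a function of the $H_k$ and of independent variables whose law is the same in both models. Their KL divergence is thus at most $15c_1^2\le1/2$, and Le Cam's bound applies.

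*Step 5: Gaussian models for $j\le-2$.* Let $H_k$ be Gaussian. In both models, give group 1 one further independent standard Gaussian factor at scale $-1$, with constant loadings $\lambda+m$. Assumption A1 still holds.

Let $\mathcal C_0$ and $\mathcal C_1$ be the covariance matrices of the stacked observations of group 1. Let $\Gamma_l=(\Psi_l(t-t'))_{0\le t,t'<T}$. Then

$$\mathcal C_1-\mathcal C_0=\mathcal U\operatorname{diag}\big(\Delta_\rho(k/T)\big)\,\mathcal U',\qquad\mathcal U\mathcal U'=mm'\otimes\Gamma_j,$$

where $\mathcal U$ has columns $m\otimes\psi_j(\cdot-k)$.

Fact 3 of section 2 gives $\Gamma_j\preceq C\Gamma_{-1}$. Also $mm'\preceq2\lambda\lambda'+2(\lambda+m)(\lambda+m)'$. Hence

$$\mathcal U\mathcal U'\preceq C\big[\lambda\lambda'\otimes\Gamma_j+(\lambda+m)(\lambda+m)'\otimes\Gamma_{-1}\big]\preceq C\,\mathcal C_0 .$$

The matrix $\mathcal C_0$ is invertible, since it dominates $I\otimes\Gamma_j$. The eigenvalues $x_i\ge0$ of $\mathcal C_0^{-1/2}(\mathcal C_1-\mathcal C_0)\mathcal C_0^{-1/2}$ then satisfy $\sum_ix_i^2\le C\sum_k\Delta_\rho(k/T)^2$. The KL divergence is

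$$\tfrac12\sum_i\big(x_i-\log(1+x_i)\big)\le\tfrac14\sum_ix_i^2\le Cc_1^2,$$

which is at most $1/2$ for small $c_1$. □

### C.2 Proof of Theorem 2

*Upper bounds.* The loss is bounded, so we may assume $\gamma<1$. Take $M=\lceil\gamma^{-2/3}\rceil$ and write $P=P(1/2)$. By Lemma 4, for $k\in\mathcal I$,

$$\|P(k/T)-P\|_{op}\le\zeta:=C(\gamma^{1/3}+N^{-1/2}).$$

We may also assume $\zeta\le1/2$. Define

$$\Omega=M^{-1}\sum_{k\in\mathcal I}P\Lambda(k/T)\Lambda(k/T)'P .$$

This matrix has the same range as $P$, and $\mu_K(\Omega)\ge c_0N(1-\zeta^2)$. Moreover $\|\bar S-\Omega\|_{op}\le2C_0N\zeta+C_0$. Lemma 2 and the Davis–Kahan bound give the upper bound in (i).

For (ii), apply the Davis–Kahan bound with $\Omega=\Lambda(1/2)\Lambda(1/2)'$. By Theorem 1, the risk is at most $C(\rho+N^{-1})$. When $d=N$, we have $\rho=\gamma^{1/3}$.

*Lower bound in (i).* Use (B.4) with $G=1$ and $\theta=a$. At most $d/(4K)$ loadings differ from one. So for $n\ge d$, the first $n$ series include at least $n/(2K)$ members of group 1 with unit loading.

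Among the members with unit loading, form $n_*\ge N/(5K)$ disjoint pairs. Let $\Delta=\Delta_{\gamma^{1/3}}$. For $\sigma\in\{\pm1\}^{n_*}$, replace the two loadings of pair $i$ by $e^{\sigma_i\Delta(z)}$ and $e^{-\sigma_i\Delta(z)}$. Call the resulting vector $\lambda^\sigma(z)$. Take a standard Gaussian factor $f_k$ and independent standard Gaussian errors. Assumptions A1, L, E and O hold.

To check A2, view the Cholesky factor as a function of $\Delta\in[0,1/8]$. Its entries are $\lambda_ub_w$ and $(1+\lambda_w^2/s_{w-1})^{1/2}$, computed from $\lambda^\sigma$. At $\Delta=0$, both $\lambda_ub_w$ and $\lambda_w^2/s_{w-1}$ are at most $a$. We have $|\partial_\Delta\log\lambda_w|\le1$ and $|\partial_\Delta\log s_w|\le2$, so the logarithmic derivatives of both quantities are at most 4 in absolute value.

Every entry thus has derivative at most $4e^{1/2}a\le7a$ in absolute value. The slope of $\Delta$ is at most $c_1\sqrt d$, so A2 holds for small $c_1$.

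Now reveal the factors and all the amplitudes, which can only increase KL divergences. Changing one $\sigma_i$ shifts two independent unit-variance Gaussians by $\pm2\sinh(\Delta(k/T))f_k$ at each $k$. The divergence between neighbors is therefore at most

$$4\sum_k\sinh^2\Delta(k/T)\le15c_1^2\le\tfrac12 .$$

Let $\beta=c_1\gamma^{1/3}$, and let $\operatorname{Ham}$ denote Hamming distance. At $z=1/2$, the squared norm $\|\lambda^\sigma\|^2$ does not depend on $\sigma$ and lies in $[N/(2K),2N]$. Also $\|\lambda^\sigma-\lambda^{\sigma'}\|^2\ge8\beta^2\operatorname{Ham}(\sigma,\sigma')$. For unit vectors with $u'v\ge0$, we have $\|uu'-vv'\|\ge\|u-v\|$. Hence

$$\|P_\sigma-P_{\sigma'}\|\ge2\beta\sqrt{\operatorname{Ham}(\sigma,\sigma')/N},\qquad N^{-1}\|S_\sigma-S_{\sigma'}\|\ge\frac1{2K}\|P_\sigma-P_{\sigma'}\| .$$

Given an estimator of either target, let $\hat\sigma$ index the nearest candidate. By Assouad's bound, for some $\sigma$ we have $\operatorname{Ham}(\hat\sigma,\sigma)\ge n_*/8$ with probability at least $1/8$. On this event the loss is at least $c\beta$.

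*The term $N^{-1}$ in (ii).* Let group 1 have $N_1$ members and constant spectrum $I+\mathbf1\mathbf1'$. Choose $v\in\{0,\pm1\}^{N_1}$ with zero sum and at most one zero entry. Put

$$\tilde\lambda=\mathbf1+\frac v{10N_1},\qquad\tilde\Sigma=I+\mathbf1\mathbf1'-\tilde\lambda\tilde\lambda' .$$

The absolute row sums of $\tilde\Sigma-I$ are below $1/4$. So $(\mathbf1,I)$ and $(\tilde\lambda,\tilde\Sigma)$ are both admissible, and they generate the same Gaussian law. The angle between $\mathbf1$ and $\tilde\lambda$ is of order $N^{-1}$, and Le Cam's bound applies. □

### C.3 Proof of Theorem 3

*Upper bound.* Theorem 1, assumption S and the Davis–Kahan bound give a risk of at most $C(\rho+N^{-1})$. By (C.1), $N^{-1}\le T^{-1/3}\le\rho$.

*Lower bound.* Start from the two models of section C.1. Add each series of group 1 to the series that follows it, if there is one. This multiplies $X_t$ by a fixed invertible lower triangular matrix $Q$, and leaves the KL divergence unchanged.

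The row and column sums of $Q$ are at most 2, and its leading principal submatrices have singular values at least $1/2$. The new transfer matrix is $QW$. All the assumptions of section 3.1 thus persist, up to absolute factors in the constants. From now on we regard $\lambda_\delta$, $m$ and $\eta$ as vectors of $\mathbb R^N$ supported on group 1.

The first two columns of the new loading matrix are $g_1=Q\lambda_\delta$ and the indicator $g_2$ of group 2. The other columns are orthogonal to these and to each other, with norm at most $\|g_2\|$. Counting unit loadings gives $g_1'g_2\ge cN$.

Let $\ell_1>\ell_2$ be the eigenvalues of the Gram matrix of $(g_1,g_2)$. Both are of order $N$ by assumptions L, and $\ell_2\le\|g_2\|^2$. We have

$$(\ell_1-\|g_1\|^2)(\ell_1-\|g_2\|^2)=(g_1'g_2)^2,\qquad0\le\ell_1-\|g_1\|^2\le\|g_2\|^2\le N .$$

It follows that $\ell_1-\|g_2\|^2\ge cN$, with $c$ depending only on $K$. This is assumption S.

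Let $\Omega_i$ be the matrix $\Lambda(1/2)\Lambda(1/2)'$ under hypothesis $i$, with leading unit eigenvector $u_i$. From here on, $g_1,\ell_1,\ell_2$ refer to hypothesis 0. Let $u_0^\perp$ be the other unit eigenvector of $\Omega_0$ in the plane of $g_1,g_2$. The singular value decomposition of $(g_1,g_2)$ gives

$$|g_1'u_0|\,|g_1'u_0^\perp|=\frac{\sqrt{\ell_1\ell_2}\;g_1'g_2}{\ell_1-\ell_2}\ge cN .$$

By step 3 of section C.1,

$$\Omega_1-\Omega_0=c_1\rho\,Q\big(mm'-\vartheta\,\eta\eta'\big)Q'\quad\text{for some }\vartheta\in[0,1],\qquad Qm=\frac{g_1}{\sqrt{1+\delta_0}}-\frac{Q\eta}{1+\delta_0}.$$

Since $\|\eta\|^2\le G=o(N)$, for large $N$ we obtain

$$\big|(u_0^\perp)'(\Omega_1-\Omega_0)u_0\big|\ge c\rho N .$$

On the other hand, for either sign, the left side equals

$$\big|(u_0^\perp)'\big(\Omega_1-\mu_1(\Omega_1)I\big)(u_0\pm u_1)\big|\le CN\|u_0\pm u_1\| .$$

Therefore $\|u_0u_0'-u_1u_1'\|\ge\min_\pm\|u_0\pm u_1\|\ge c\rho$, and Le Cam's bound completes the proof. For $j\le-2$, starting from the models of step 5 gives the Gaussian statement. □
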